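# Solving Cubic Regularization with k Norms in Time $n^{k+O(1)}$, with a Nearly Matching Lower Bound under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a single norm, the cubic regularization subproblem in $n$ variables is an eigenvalue problem of order $2(n+1)$. With a fixed number $k$ of norms, or of quadratic constraints, global solutions can still be found in polynomial time, but the degree of the polynomial has remained unknown. We give a randomized algorithm that computes a global $\varepsilon$-solution with $n^{k+3.38}L^{O(1)}$ bit operations, where $L$ bounds the length of a single entry, $\log n$ and $\log(1/\varepsilon)$. It needs no genericity assumption, and it also covers feasible nonconvex quadratic programs with $k$ constraints, one of which is a ball. Conversely, under the randomized Strong Exponential Time Hypothesis (SETH), neither problem can be solved in time $n^{k-1-\eta}L^{O(1)}$ for any $k\ge3$ and $\eta>0$, even with sparse data. Under this hypothesis the optimal exponent is therefore $k$, up to an additive constant.

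**Key words:** Cubic Regularization, Quadratic Constraints, Multiparameter Eigenvalue Problem, Fine-Grained Complexity

## 1 Introduction

This paper studies the cubic regularization problem with $k$ norms,

$$\underset{s\in\mathbb R^n}{\text{minimize}}\;\; F(s):=g^Ts+\tfrac12s^THs+\sum_{i=1}^k\tfrac{\sigma_i}{3}(s^TQ_is)^{3/2},\tag{1}$$

where $H=H^T$, $\sigma_i>0$, $Q_i\succeq0$ and $\sum_iQ_i\succ0$. We also study its trust region counterpart

$$\underset{x\in\mathbb R^n}{\text{minimize}}\;\; p_0(x)\quad\text{subject to}\quad p_i(x)\le0,\quad i=1,\dots,k.\tag{2}$$

Here $p_1(x)=\|x\|^2-\Delta$, and the other $p_i$ are arbitrary polynomials of degree at most two. Any constraint may be an equation instead, and (2) is assumed to be feasible. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. As in [4], an *$\varepsilon$-solution* is a point whose objective value is at most the global minimum plus $\varepsilon$, and which violates no constraint by more than $\varepsilon$.

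For $k=1$, problem (1) is the step of the regularized Newton methods of Griewank [8] and of Nesterov and Polyak [15]. Lieder [13] showed that it is solved by the rightmost eigenpair of a pencil of order $2(n+1)$, following a similar result for (2) in [1]. Several norms arise when the Taylor remainder is bounded separately for blocks of variables or for the terms of a sum. Problem (2) with two ellipsoids is the Celis–Dennis–Tapia subproblem [6]. Already there the Hessian of the Lagrangian can be indefinite at a global minimizer [22], so the argument that singles out one eigenvalue is lost. This raises the question of what each further norm costs.

For fixed $k$, polynomial time algorithms go back to Barvinok [2]. Grigoriev and Pasechnik [9] obtained the bound $n^{O(k)}$ for systems of quadratic equations, with an unspecified constant, and Bienstock [4] treated the optimization problem (2). For $k=2$, Sakaue, Nakatsukasa, Takeda and Iwata [20] compute all eigenvalues of a pencil of order $O(n^2)$, with $O(n^6)$ operations. In general there are $\Theta(n^k)$ complex critical points [16]. The symbolic method of Safey El Din and Schost [19] represents the nondegenerate ones exactly, at a cost quadratic in that number. The resulting $n^{2k+O(1)}$ is the best explicit bound for general $k$ that we know. Existing hardness results, such as those of [12] for cubic models on a box, let the number of constraints grow with $n$.

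We show that each further norm costs one factor $n$. The exponent is at most $k+3.38$, and under randomized SETH it is at least $k-1$. Up to a fixed power of $n$, one can therefore pass through all eigenvalues at unit cost each, and no method of any kind can do better.

The algorithm is a multihomogeneous homotopy [14] with Taylor series steps; compare [21]. For random polynomial systems, the cost of following all paths was analyzed in [3]. The smoothed bounds of [5] are polynomial in the inverse size of the perturbation, whereas we need a polylogarithmic dependence. We obtain it by charging each step to a singularity of its own path, and by showing that the singularities can be charged only a few times. For one polynomial in one variable, a related averaging argument appears in [11]. The lower bound starts from the usual splitting of a Boolean formula into blocks of variables [18]. Its new ingredient is that $k$ quadratic constraints suffice to select assignments for $k-1$ blocks.

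Section 2 states the algorithm and the main results. Section 3 relates (1) and (2) to roots of a polynomial system, and Section 4 computes these roots. Section 5 constructs the hard instances, and Section 6 concludes.

## 2 Multiparameter Eigenvalue Problem

We count bit operations on a random access machine. The data are rational and $0<\varepsilon\le1$. The algorithm receives an integer $L$ such that

- all numerators and denominators in the data are at most $2^L$ in absolute value,
- $\varepsilon\ge2^{-L}$ and $L\ge k^2\log_2(n+k)$,
- in (1), $\sum_iQ_i\succeq2^{-L}I$.

Thus $L$ measures single entries and not the whole input. We write $m:=n+k$ and $\omega:=2.38$, so that $m\times m$ matrices can be multiplied with $O(m^\omega)$ operations [7]. Implied constants are absolute, except where $k$ is said to be fixed.

For $\tau>0$ and $v\in\mathbb R^n$, consider the following system in $z=(s,\lambda)\in\mathbb C^n\times\mathbb C^k$:

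$$\Big(H+\sum_{i=1}^k\lambda_iQ_i\Big)s+g-v=0,\qquad \sigma_i^2(s^TQ_is+\tau)-\lambda_i^2=0\quad(i=1,\dots,k).\tag{3}$$

For $\tau=0$ and $v=0$, its real solutions with $\lambda\ge0$ correspond to the critical points of (1). The system belongs to the space $\mathcal P$ of polynomial maps $f:\mathbb C^m\to\mathbb C^m$ whose first $n$ components have degree at most one in each of $s$ and $\lambda$, and whose last $k$ components have degree at most two in each. Such a map has $O(n^2k^3)$ coefficients. We denote their largest modulus by $|f|$.

We use the multihomogeneous Bézout theorem [14] in the following form. Split $N$ unknowns into groups of sizes $n_1,\dots,n_r$, and let the $i$-th of $N$ polynomials have degree at most $d_{ij}$ in group $j$. Then the number of isolated common zeros in $\mathbb C^N$ is at most the coefficient of $X_1^{n_1}\cdots X_r^{n_r}$ in $\prod_i\sum_jd_{ij}X_j$. In particular, every $f\in\mathcal P$ has at most

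$$D:=2^k\binom{n+k}{k}\tag{4}$$

isolated roots. For $k=1$ this is the order $2(n+1)$ of the pencil in [13].

A root $z$ of $f$ is *simple* if the Jacobian $f'(z)$ is invertible. For $\Lambda\ge m$ we call it *$\Lambda$-regular* if $|f|$, $\|z\|$ and $\|f'(z)^{-1}\|$ are all at most $\Lambda$. The first two derivatives of $f$ are then bounded by $\Lambda^{O(1)}$ within distance one of $z$. Taylor's formula and the Newton–Kantorovich theorem therefore give an absolute constant $c$ with the following properties.

**(R1)** If $\|y-z\|\le\Lambda^{-c}$, then $\|y-z\|\le2\Lambda\|f(y)\|$, and Newton's method started at $y$ converges quadratically to $z$.

**(R2)** If $|\tilde f-f|\le\Lambda^{-2c}$, then $\tilde f$ has a $2\Lambda$-regular root within distance $\Lambda^c|\tilde f-f|$ of $z$.

### 2.1 Basic Algorithm

Algorithm A1 perturbs the problem, approximates the well-conditioned roots of (3), and keeps the best one. Random real numbers are regarded as streams of random bits, of which only $L^{O(1)}$ are ever read.

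**Algorithm A1** Global minimization of (1)

1. **Input:** The data of (1), $\varepsilon$ and $L$.
2. **Perturb:** Choose $R$ and $\tau$ as in Lemma 3.1. Draw $v$ uniformly from $[-\tau,\tau]^n$.
3. **Compute:** Apply Algorithm A2 of Section 4 to (3), with $L$ replaced by a sufficiently large constant multiple.
4. **Compare:** For each returned $(s,\lambda)$ with $\|\operatorname{Re}s\|\le R+1$, evaluate $F(\operatorname{Re}s)$ to within $\varepsilon/8$.
5. **Output:** The point $\operatorname{Re}s$ with the smallest computed value.

Our main results are the following two theorems.

**Theorem 2.1.** *Algorithm A1 uses $D\,m^{1+\omega}L^{O(1)}$ bit operations and returns an $\varepsilon$-solution of (1) with probability at least $0.97$. For fixed $k$, an $\varepsilon$-solution of either (1) or (2) can be computed with this probability in time $n^{k+3.38}L^{O(1)}$.*

Randomized SETH (see [10]) is the following hypothesis. For every $\eta>0$ there is a clause width for which no bounded-error algorithm decides the satisfiability of CNF formulas in $V$ variables in time $O(2^{(1-\eta)V})$.

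**Theorem 2.2.** *Assume randomized SETH, and fix $k\ge3$ and $\eta>0$. No algorithm computes $\varepsilon$-solutions of (1), or of (2), with probability at least $2/3$ in time $n^{k-1-\eta}L^{O(1)}$. This holds even if the data are given as a list of $O(n)$ nonzero entries, $L=O(\log n)$, and all constraints in (2) are strictly convex inequalities.*

## 3 Correspondence

We first show that, after the perturbation, a nearly optimal point gives a well-conditioned root of (3). This removes every analogue of the hard case. We then reduce (2) to (1).

### 3.1 Constructing Regular Roots from Minimizers

**Lemma 3.1.** *There are numbers $R$ and $1/\tau$ of size $2^{O(L)}$ such that, with probability at least $0.99$, system (3) has a $2^{O(L)}$-regular real root $(s,\lambda)$ with $\|s\|\le R$ and $F(s)\le\min F+\varepsilon/4$.*

*Proof.* Let $\tilde F$ arise from $F$ by replacing each $s^TQ_is$ with $s^TQ_is+\tau$. Put $F_v(s):=\tilde F(s)-v^Ts$. These functions are smooth.

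The cubic terms add up to at least $2^{-O(L)}\|s\|^3$. Hence all minimizers of $F$ and $F_v$ lie in a ball of radius $R=2^{O(L)}$, independently of $\tau\le1$. On this ball $|F_v-F|\le2^{O(L)}\tau$. We choose $\tau$ so that this bound is at most $\varepsilon/8$. Every minimizer $s(v)$ of $F_v$ then satisfies $F(s(v))\le\min F+\varepsilon/4$.

The minimizers of $F_v$ are subgradients of the convex function $v\mapsto-\min F_v$. Thus $s(v)$ is unique for almost every $v$, and $s_i(v)$ is nondecreasing in $v_i$. By Sard's theorem applied to $\nabla\tilde F$, the Hessian $\nabla^2\tilde F(s(v))$ is also positive definite for almost every $v$. Near such a $v$, the map $s(\cdot)$ is smooth, with derivative $\nabla^2\tilde F(s(v))^{-1}$.

Monotonicity gives $\int_{-\tau}^{\tau}(\partial s_i/\partial v_i)\,dv_i\le2R$, so

$$\mathbb E\operatorname{tr}\nabla^2\tilde F(s(v))^{-1}\le nR/\tau.$$

By Markov's inequality, the inverse Hessian has norm at most $100nR/\tau$ with probability at least $0.99$.

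Put $s=s(v)$ and $\lambda_i=\sigma_i(s^TQ_is+\tau)^{1/2}\ge\sigma_i\sqrt\tau$. Then $(s,\lambda)$ solves (3). The lower right block of the Jacobian is $-2\operatorname{diag}(\lambda)$, and its Schur complement is

$$H+\sum_i\lambda_iQ_i+\sum_i\frac{\sigma_i^2}{\lambda_i}Q_iss^TQ_i=\nabla^2\tilde F(s).$$

Both have inverses of norm $2^{O(L)}$, and all blocks have norm $2^{O(L)}$. Block inversion concludes the proof. ■

### 3.2 Dealing with Constraints

**Lemma 3.2.** *Fix $k$. An instance of (2) can be transformed into an instance of (1) with $k$ norms, at most $n+k+1$ variables and parameter $O(L)$, such that every $\varepsilon$-solution of the latter contains an $\varepsilon$-solution of the former as a subvector. If (2) has $Z$ nonzero coefficients, the new instance has $O(Z+n)$ and is computed in time $(Z+n)L^{O(1)}$.*

*Proof.* Introduce a slack variable $y_i$ for each inequality, and read $y_i$ as $0$ for an equation. The constraints become $e_i(x,y):=p_i(x)+y_i^2=0$.

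Put $\hat e_1=e_1$ and $\hat e_i=e_i+Ce_1$ for $i\ge2$. For a suitable $C=2^{O(L)}$ we have

$$\hat e_i=q_i(x,y)+l_i^Tx+c_i$$

with a quadratic form $q_i\ge\|x\|^2+y_i^2$. For $s=(s_0,x,y)$ define $Q_i$ and $r_i\ge0$ by

$$r_i^2=s^TQ_is:=s_0^2+\kappa\big(q_i(x,y)+s_0l_i^Tx+c_is_0^2\big).$$

For a sufficiently small $\kappa=2^{-O(L)}$ we have $r_i^2\ge\frac\kappa2(s_0^2+\|x\|^2+y_i^2)$. Hence $Q_i\succeq0$ and $\sum_iQ_i\succeq\frac\kappa2I$. Now let

$$\Pi(s):=(s_0-1)^2+\sum_i(2r_i^3-3r_i^2+1)=(s_0-1)^2+\sum_i(r_i-1)^2(2r_i+1).$$

Up to a constant, $G(s):=p_0(x)+K\Pi(s)$ has the form (1) with $\sigma_i=6K$.

Let $p_*$ be the optimal value of (2). Each feasible $x$ extends to a point with $\Pi=0$, so $\min G\le p_*$. From $r_i\le1+\sqrt\Pi$ we obtain $\|s\|^2\le(4k/\kappa)(1+\Pi)$. Therefore $|p_0(x)|\le B(1+\Pi)$ and $|p_*|\le B$, where $B=2^{O(L)}$ does not depend on $K$.

Suppose that $G(s)\le\min G+\varepsilon$. Then $p_0(x)\le p_*+\varepsilon$ and $(K-B)\Pi\le2B+1$. For $K\ge3B+1$ this gives $\Pi\le1$, and so

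$$\kappa|\hat e_i(x,y)|\le|r_i^2-1|+2^{O(L)}|s_0-1|\le2^{O(L)}\sqrt\Pi.$$

A sufficiently large $K=2^{O(L)}$ thus ensures $|e_i|\le\varepsilon$ for all $i$. ■

## 4 Computing All Regular Roots

This section proves the following statement.

**Proposition 4.1.** *Let $f\in\mathcal P$ with $|f|\le2^L$ and $L\ge k^2\log_2m$. Algorithm A2 below uses $D\,m^{1+\omega}L^{O(1)}$ bit operations. With probability at least $0.98$ it returns $D$ points such that every $2^L$-regular root of $f$ lies within $2^{-L}$ of one of them.*

### 4.1 The Homotopy

Define affine functions

$$\begin{aligned}\alpha_u(s)&=s_u &&(1\le u\le n),\\ \alpha_{n+j}(s)&=1+\sum_{i=1}^n(i+1)^js_i &&(1\le j\le2k),\\ \beta_u(\lambda)&=u^k+\sum_{j=1}^k\lambda_ju^{j-1} &&(1\le u\le n+2k).\end{aligned}$$

The start system $f^0\in\mathcal P$ is

$$f^0_i=\alpha_i\beta_i\quad(i\le n),\qquad f^0_{n+j}=\alpha_{n+j}\beta_{n+j}\alpha_{n+k+j}\beta_{n+k+j}\quad(j\le k).$$

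All minors of a Vandermonde matrix with distinct positive nodes are nonzero. Hence any $n$ of the $\alpha_u$ have exactly one common zero, and no further $\alpha_u$ vanishes there. The same holds for any $k$ of the $\beta_u$.

Choose one factor from each equation, so that exactly $k$ of the chosen factors are $\beta$'s. There are $D$ such choices, and they give $D$ distinct roots. At each root, every row of the Jacobian is a nonzero multiple of the gradient of the chosen factor.

By Cramer's rule, the roots, these multiples and the inverse Jacobians are expressed through integer minors of order at most $k+1$, of size $2^{O(k^2\log m)}$. The roots are thus explicit and $2^{O(L)}$-regular. After enlarging $L$ by a constant factor, we may assume that they are $2^L$-regular.

Let $\delta=2^{-c'L}$ with a large constant $c'$. Draw $\xi\in\mathcal P$ with independent coefficients, uniform in the square $[0,\delta]+\mathrm i[0,\delta]$. Independently, draw $\nu$ uniformly from $[0,\delta]$. Put

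$$h_t:=(1-t)f^0+tf+\xi\quad(t\in\mathbb C),\qquad \mathcal I:=[0,1]+\mathrm i\nu.\tag{5}$$

At the two ends of the segment $\mathcal I$, the system $h_t$ differs from $f^0$ and from $f$, respectively, by at most $2^{L+2}\delta$. For large $c'$, properties (R1) and (R2) have two consequences.

- Newton's method for $h_{\mathrm i\nu}$, started at the roots of $f^0$, converges to $D$ distinct simple roots.
- Every $2^L$-regular root of $f$ lies within $2^{-L-1}$ of a simple root of $h_{1+\mathrm i\nu}$.

It remains to follow the $D$ roots along $\mathcal I$. Let $\Lambda=2^{O(L)}$ be the bound in Lemma 4.4 below. Put $\epsilon_0:=\Lambda^{-c-1}/4$, and let $q$ be a sufficiently large constant multiple of $L$.

**Algorithm A2** Continuation of all roots

1. **Input:** $f\in\mathcal P$ and $L$. Draw $\xi$ and $\nu$.
2. **For each root $z$ of $f^0$:** Set $t:=\mathrm i\nu$ and repeat the following until $t=1+\mathrm i\nu$.

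   a) Refine $z$ by Newton's method for $h_t$.

   b) Compute the Taylor polynomial $Z(u)$ of degree $q$ of the root of $h_{t+u}$ that continues $z$, each coefficient to within $2^{-q}$.

   c) Expand $h_{t+u}(Z(u))=\sum_jr_ju^j$. Find the largest $\kappa\in\{1,\frac12,\frac14,\dots\}$ with $\sum_j\|r_j\|\kappa^j\le\epsilon_0$.

   d) Set $\kappa:=\min(\kappa,1-\operatorname{Re}t)$, $z:=Z(\kappa)$ and $t:=t+\kappa$.
3. **Output:** The $D$ end points, refined to accuracy $2^{-L-1}$.

In finite precision, the test in step c) may also reject sums between $\epsilon_0/2$ and $\epsilon_0$. The algorithm is stopped if it exceeds the time bound proved below.

### 4.2 There Are Few Singularities

Apply Sard's theorem to the constant terms of $\xi$. Almost surely, the $m\times(m+1)$ matrix $[\partial_th_t\;\;h_t']$ has full rank at every point of $\{(t,z):h_t(z)=0\}$. This set is then a smooth algebraic curve. Discard the components on which $t$ is constant, since they contain no simple roots, and call the remainder $X$.

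Adding finitely many points turns $X$ into a compact, possibly disconnected Riemann surface $\bar X$. On it, $z$ is meromorphic and $t$ is a finite branched covering of the Riemann sphere.

Call $b\in\bar X$ *exceptional* if $t(b)$ is finite and either $z$ has a pole at $b$ or $t$ is ramified at $b$. Let $\mu_b\ge1$ be the local degree of $t$ at $b$. On $X$ we have $dt\ne0$ precisely where $h_t'(z)$ is invertible. The simple roots of $h_t$ are therefore exactly the nonexceptional points above $t$.

**Lemma 4.2.** *Almost surely, $\sum_{b\text{ exceptional}}\mu_b\le S:=14kmD$.*

*Proof.* Choose a generic linear form $\ell$ on $\mathbb C^m$. Then $\ell(z)$ has a pole wherever $z$ has one. Also $d\ell(z)\ne0$ at the ramification points in $X$, because $X$ is smooth.

Consider the meromorphic function $\chi:=d\ell(z)/dt$. At an exceptional pole of $z$, it has a pole of order at least $\mu_b+1$. At any other exceptional point, it has a pole of order $\mu_b-1\ge\mu_b/2$. It suffices to show that $\chi$ has at most $7kmD$ poles, counted with multiplicity.

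This number equals the number of solutions of $\chi=\zeta$ for a generic $\zeta\in\mathbb C$. By Cramer's rule $\chi=A/\det h_t'$, where $A$ is a linear combination of maximal minors of $[\partial_th_t\;\;h_t']$. The solutions in question are thus isolated zeros of

$$h_t(z)=0,\qquad A(t,z)-\zeta\det h_t'(z)=0.$$

Each minor has degree at most $m$ in $t$ and at most $n+2k$ in $\lambda$. Its degree in $s$ is at most $3k+1$. Indeed, the last $k$ rows contribute at most two each. In the first $n$ rows, only the $k+1$ columns belonging to $t$ and $\lambda$ depend on $s$, and they do so affinely.

By Bézout's theorem, the number of zeros is at most the coefficient of $X_1X_2^nX_3^k$ in

$$2^k(X_1+X_2+X_3)^m\big(mX_1+(3k+1)X_2+(n+2k)X_3\big).$$

This coefficient is $D\big(m+(3k+1)n+(n+2k)k\big)\le7kmD$. ■

### 4.3 The Roots Are Well Conditioned on Average

Let $\Omega:=\{t\in\mathbb C:|t|<3\}$, and define

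$$\Psi(t):=\sum_{z\text{ simple root of }h_t}\Big(\|z\|+\|h_t'(z)^{-1}\|^{1/4}\Big).$$

**Lemma 4.3.** *Uniformly for $t\in\Omega$, we have $\mathbb E\,\Psi(t)\le2^{O(L)}$.*

*Proof.* Homogenize the equations to bidegrees $(1,1)$ and $(2,2)$ with additional variables $s_0$ and $\lambda_0$. Setting one $s_a$ and one $\lambda_{a'}$ equal to $1$ gives one of $(n+1)(k+1)$ affine charts. In each chart the system again lies in $\mathcal P$, with permuted coefficients.

Fix a chart, with coordinates $w$ and Jacobian $J$. We claim that for all $i,j$ and all measurable $\psi:\mathbb C\to[0,\infty]$,

$$\mathbb E\sum_{w\text{ simple root}}|(J^{-1})_{ji}|^2\,\psi(w_j)\le\frac D{\delta^2}\int_{\mathbb C}\psi\,dA,\tag{6}$$

where $dA$ is area measure.

Condition on all coefficients except the constant term of equation $i$. That equation then reads $\phi(w)=\zeta$, where $\zeta$ has density at most $\delta^{-2}$. Let $Y$ be the set where the other equations hold and $J$ is invertible. It is a complex curve with local coordinate $\phi$, and $dw_j/d\phi=(J^{-1})_{ji}$. A change of variables gives

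$$\int\sum_{w\in Y,\ \phi(w)=\zeta}\Big|\frac{dw_j}{d\phi}\Big|^2\psi(w_j)\,dA(\zeta)=\int\psi(u)\,\#\{w\in Y:w_j=u,\ dw_j\ne0\}\,dA(u).$$

The points counted on the right are simple roots of the system in which equation $i$ is replaced by $w_j-u=0$. That system lies in $\mathcal P$, so there are at most $D$ of them. This proves (6).

Now let $z$ be a simple root with $\|z\|_\infty>1$. Pass to the chart in which the largest homogeneous coordinate of each group is $1$. There $\|w\|_\infty\le1$, and one of $s_0,\lambda_0$ is a coordinate $w_j$ with $|w_j|=1/\|z\|_\infty$. Moreover $\|J\|\le2^{O(L)}$. From $\sum_i(J^{-1})_{ji}J_{ij}=1$ we get $\sum_i|(J^{-1})_{ji}|^2\ge2^{-O(L)}$.

Apply (6) with $\psi(u)=1/|u|$ on the unit disc and $\psi=0$ outside. Sum over all $i,j$ and all charts. The at most $D$ remaining roots have norm at most $\sqrt m$, and $D\le2^{O(L)}$. It follows that

$$\mathbb E\sum_z\|z\|\le2^{O(L)}.$$

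Finally apply (6) in the original chart with $\psi(u)=(1+|u|^2)^{-2}$. For $U(z):=\|J^{-1}\|/(1+\|z\|^2)$ this gives $\mathbb E\sum_zU(z)^2\le2^{O(L)}$. The lemma now follows from

$$\|J^{-1}\|^{1/4}\le U^{1/2}+(1+\|z\|^2)^{1/2}\le2+U^2+\|z\|.\qquad■$$

### 4.4 Most Discs of Convergence Are Large

There may be about $S$ exceptional values of $t$ close to $\mathcal I$. If all $D$ paths had to slow down at each of them, the cost would be quadratic in $D$. Part (b) of the next lemma shows that this does not happen.

**Lemma 4.4.** *There is a bound $\Lambda=2^{O(L)}$, depending only on $L$, such that the following holds with probability at least $0.98$. The simple roots of $h_t$ for $t\in\mathcal I$ form $D$ distinct branches $z_1(t),\dots,z_D(t)$, holomorphic near $\mathcal I$. Let $\rho_a(t)$ be the minimum of $1$ and the radius of convergence of $z_a$ at $t$. Then:*

*(a) $\rho_a(t)\ge1/\Lambda$, and $z_a(t')$ is a $\Lambda$-regular root of $h_{t'}$ whenever $|t'-t|\le\rho_a(t)/2$;*

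*(b)* $\displaystyle\sum_{a=1}^D\int_{\mathcal I}\frac{|dt|}{\rho_a(t)}=O(kmDL).$

*Proof.* By Lemma 4.3 and Markov's inequality, $\int_\Omega\Psi\,dA\le2^{O(L)}$ with probability at least $0.99$. Put $\rho_0:=\delta/(200S)$. By Lemma 4.2 and the choice of $\nu$, with probability at least $0.99$ every exceptional point satisfies

$$|\operatorname{Im}t(b)-\nu|\ge\rho_0.\tag{7}$$

Assume that both events occur. Above the $\rho_0$-neighborhood of $\mathcal I$, the covering is unramified and free of poles. It has exactly $D$ sheets, because $h_{\mathrm i\nu}$ has exactly $D$ simple roots. This gives the branches, with $\rho_a\ge\rho_0$.

(a) The disc of radius $\rho_a(t)$ about $t$ lies in $\Omega$. Over this disc, the graph of the power series of $z_a$ lies in $X$ and has $t$ as a local coordinate. It therefore consists of simple roots. Consequently $z_a$ and the inverse Jacobian are holomorphic there, and $\|z_a\|+\|(h_t')^{-1}\|^{1/4}$ is subharmonic.

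By the mean value inequality, on the disc of half the radius this function is at most

$$\frac4{\pi\rho_0^2}\int_\Omega\Psi\,dA\le2^{O(L)}.$$

This proves (a).

(b) Fix $t\in\mathcal I$ and a branch with $\rho_a(t)<1$. Its circle of convergence contains a point $t_*$ across which it cannot be continued. The branch lifts the segment $[t,t_*)$ to $\bar X$. Since the covering is finite, this lift converges to a point $b$ above $t_*$. The point $b$ is exceptional, for otherwise the local inverse of the covering at $b$ would continue $z_a$ across $t_*$. Charge the branch to $b$, and note that $\rho_a(t)=|t-t(b)|$.

Distinct branches charged to the same $b$ lift the same segment. Their lifts never meet before $b$, because they consist of simple roots. Near $b$ the covering has the form $u\mapsto u^{\mu_b}$, so there are at most $\mu_b$ such lifts. Hence

$$\sum_{a=1}^D\frac1{\rho_a(t)}\le D+\sum_{b\text{ exceptional}}\frac{\mu_b}{|t-t(b)|}.$$

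By (7), the integral of $1/|t-t(b)|$ over $\mathcal I$ is at most $2\ln(1+1/\rho_0)=O(L)$. Lemma 4.2 now gives (b). ■

### 4.5 Implementation Details

*Proof of Proposition 4.1.* Assume the conclusions of Lemma 4.4. Consider a step of Algorithm A2 that starts on the branch $z_a$ at $t\in\mathcal I$, and write $\rho=\rho_a(t)$.

**The step stays on its branch.** For real $u\in[0,\kappa]$ we have $\|h_{t+u}(Z(u))\|\le\epsilon_0$. The error $\|Z(u)-z_a(t+u)\|$ is continuous in $u$, and at $u=0$ it is at most $2^{-q}\le\Lambda^{-c}/2$. By (R1), whenever it is at most $\Lambda^{-c}$, it is in fact at most $2\Lambda\epsilon_0=\Lambda^{-c}/2$. It therefore never exceeds $\Lambda^{-c}/2$, and the next Newton refinement converges to $z_a(t+\kappa)$.

The algorithm thus reaches all $D$ simple roots of $h_{1+\mathrm i\nu}$. By Section 4.1, its output has the required property.

**The step is long.** By Cauchy's estimate and Lemma 4.4(a), the $j$-th Taylor coefficient $c_j$ of $z_a$ satisfies

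$$\|c_j\|\le\Lambda(2/\rho)^j.\tag{8}$$

For complex $|u|\le\rho/4$ it follows that $\|Z(u)-z_a(t+u)\|\le(\Lambda+2)2^{-q}$. Hence $\|h_{t+u}(Z(u))\|\le\Lambda^{O(1)}2^{-q}$ on that disc. A second use of Cauchy's estimate gives

$$\sum_j\|r_j\|(\rho/8)^j\le\Lambda^{O(1)}2^{-q}\le\epsilon_0/2.$$

Step c) therefore selects $\kappa\ge\rho/16$.

The function $\rho_a$ is $1$-Lipschitz on $\mathcal I$. So every step, except possibly the last one of each path, contributes at least $1/17$ to $\int_{\mathcal I}|dt|/\rho_a$. By Lemma 4.4(b), all paths together take $O(kmDL)$ steps.

**The step is cheap.** With $J=h_t'(z_a(t))$, the Taylor coefficients satisfy

$$c_j=-J^{-1}\,[u^j]\,h_{t+u}\big(c_0+\dots+c_{j-1}u^{j-1}\big),$$

where $[u^j]$ extracts a coefficient. Given $J^{-1}$, steps b) to d) take $m^2L^{O(1)}$ arithmetic operations. Here we use that $k\le L$, that the equations have degree at most four in $z$, and that only $O(L)$ values of $\kappa$ are tried.

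By (8), the coefficients with $j\le q$ have size $2^{O(L^2)}$. Each of the $q$ stages of the recursion thus magnifies errors by at most $2^{O(L^2)}$. Fixed-point numbers with $O(L^3)$ bits therefore suffice, also for the coefficients of $h_t$. Step a) reaches this accuracy in $O(\log L)$ Newton iterations.

Every Jacobian to be inverted satisfies $\|J\|,\|J^{-1}\|\le2^{O(L)}$. As in [17], use the iteration $Y_{j+1}=Y_j(2I-JY_j)$ with $Y_0=J^*/B$, where $\|J\|^2\le B=2^{O(L)}$. Since

$$I-JY_j=(I-JJ^*/B)^{2^j},$$

$O(L)$ matrix products suffice. Each iteration magnifies rounding errors by at most $2^{O(L)}$, so the same precision is adequate.

A step therefore costs $m^\omega L^{O(1)}$ bit operations, and the total is $D\,m^{1+\omega}L^{O(1)}$. ■

*Proof of Theorem 2.1.* With probability at least $0.97$, both Lemma 3.1 and Proposition 4.1 apply. The function $F$ is $2^{O(L)}$-Lipschitz on the ball of radius $R+1$. If the multiple of $L$ in step 3 is large enough, one candidate in step 4 thus has value at most $\min F+3\varepsilon/8$. The inexact comparison loses at most another $\varepsilon/4$, and it costs $Dm^2L^{O(1)}$. For fixed $k$ we have $D=O(n^k)$, and Lemma 3.2 transfers the bound to (2). ■

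## 5 Hard Instances

We now prove Theorem 2.2. By Lemma 3.2 it suffices to treat (2). Fix $k\ge3$ and put $d:=k-1$.

Take a CNF formula of bounded width with $V$ variables and $M=V^{O(1)}$ nonempty clauses. We may assume that $d$ divides $V$. Split the variables into $d$ equal blocks, and number the assignments of each block by $1,\dots,N$, where $N=2^{V/d}$.

### 5.1 Encoding Satisfiability

Let $r=(i,j,a)$ range over the triples for which assignment $a$ of block $j$ satisfies clause $i$. We write $j(r)$ and $a(r)$ for the last two entries. Each clause has between $1$ and $dN$ triples, which we order arbitrarily. Let $r^-$ be the predecessor of $r$ within its clause, and let $\operatorname{last}(i)$ be the last triple of clause $i$.

We introduce scalars $x_r$ and $u_r$, a matrix $W=(W_{rj})$ with $d$ columns, and a vector $\theta\in\mathbb R^d$. With $u_{r^-}:=0$ for the first triple of a clause, define

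$$\Xi:=\|W-x\theta^T\|_F^2+\sum_r\big(W_{r,j(r)}-a(r)x_r\big)^2+\sum_r(u_r-u_{r^-}-x_r)^2+\sum_{i=1}^M(u_{\operatorname{last}(i)}-1)^2.$$

The first two terms vanish only if $\theta_{j(r)}=a(r)$ whenever $x_r\ne0$. The last two terms ask that the $x_r$ of each clause add up to one. The partial sums $u_r$ serve to keep the data sparse.

**Lemma 5.1.** *If the formula is unsatisfiable, then $\Xi\ge\gamma:=(6dN)^{-2}$ everywhere.*

*Proof.* Let $a_j\in\{1,\dots,N\}$ be nearest to $\theta_j$. The assignment $(a_1,\dots,a_d)$ violates some clause $i$. Each triple $r$ of this clause has $a(r)\ne a_{j(r)}$, and hence $|a(r)-\theta_{j(r)}|\ge\frac12$. It follows that

$$|x_r|\le2|W_{r,j(r)}-\theta_{j(r)}x_r|+2|W_{r,j(r)}-a(r)x_r|\le4\sqrt\Xi.$$

Summing along the clause gives $|u_{\operatorname{last}(i)}|\le5dN\sqrt\Xi$. Therefore $1\le(5dN+1)\sqrt\Xi\le6dN\sqrt\Xi$. ■

### 5.2 Reducing to k Ellipsoids

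Although $\Xi$ contains many squared products, its terms of degree above two add up to just $-2\theta^TW^Tx+\|\theta\|^2\|x\|^2$. They depend on $x$ and $W$ through only $d+1$ quadratic forms. With a further variable $y\in\mathbb R^d$, put

$$e_0:=\|x\|^2-M,\qquad e_j:=y_j-(W^Tx)_j\quad(j=1,\dots,d),$$

$$p:=\Xi-2\sum_{j=1}^d\theta_je_j-\|\theta\|^2e_0.\tag{9}$$

The cubic and quartic terms cancel, so $p$ is quadratic.

Collect all variables other than $x$ in $w=(W,u,\theta,y)$. Put $B:=4dM^2N^2$, and let $\tau$ be the largest power of two with $(1+dN^2)\tau^2B\le\gamma/4$. Set

$$C:=\tau^{-2},\qquad\Theta:=d(M+1)C,\qquad K:=4C\Theta,\qquad\varepsilon:=\frac{\gamma}{4(k+2)K}.$$

The instance of (2) is

$$p_1:=\|x\|^2+\tau^2\|w\|^2-M,\qquad p_{j+1}:=e_j+Cp_1\quad(j=1,\dots,d),\qquad p_0:=p-K\sum_{i=1}^kp_i.\tag{10}$$

In the variables $(x,\tau w)$, the first constraint is a ball. The quadratic part of $Cp_1$ is at least $\|x\|^2+\|w\|^2$, and that of $e_j$ is at least $-\frac12(\|x\|^2+\|w\|^2)$. Thus all $k$ constraints are strictly convex. The origin is strictly feasible.

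**Lemma 5.2.** *If the formula is satisfiable, then the optimal value of (10) is at most $\gamma/4$. If it is unsatisfiable, then $p_0\ge3\gamma/4$ at every point with $p_1,\dots,p_k\le\varepsilon$.*

*Proof.* **Satisfiable case:** Let $\theta\in\{1,\dots,N\}^d$ encode a satisfying assignment. For each clause $i$ choose one triple of the form $(i,j,\theta_j)$. For $\kappa\in[0,1]$, let $x_r=\kappa$ on the chosen triples and $x_r=0$ elsewhere. Let $u$ consist of the exact partial sums, and put $W=x\theta^T$ and $y=W^Tx$. Then

$$e_1=\dots=e_d=0,\qquad\Xi=M(1-\kappa)^2,\qquad\|w\|^2\le B.$$

We have $p_1<0$ for $\kappa=0$ and $p_1\ge0$ for $\kappa=1$. Choose $\kappa$ with $p_1=0$. Then all constraints hold with equality, and $-e_0=M(1-\kappa^2)\le\tau^2B$. By (9),

$$p_0=M(1-\kappa)^2-\|\theta\|^2e_0\le(1+dN^2)\tau^2B\le\gamma/4.$$

**Unsatisfiable case:** Suppose that $p_i\le\varepsilon$ for $i=1,\dots,k$, and put $v:=\sum_{i=1}^k(\varepsilon-p_i)\ge0$. Then $|p_i|\le v+\varepsilon$, and hence $|e_j|\le2C(v+\varepsilon)$ for $j\ge1$.

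The first constraint gives $e_0\le\varepsilon$ and $\|\theta\|^2\le(M+1)C$. Both $\|\theta\|^2$ and $\sum_j|\theta_j|$ are therefore at most $\Theta$. By (9) and Lemma 5.1,

$$p_0\ge\gamma-K(v+\varepsilon)-\Theta\varepsilon+K(v-k\varepsilon)\ge\gamma-(k+2)K\varepsilon=3\gamma/4.\qquad■$$

*Proof of Theorem 2.2.* By Lemma 5.2, an $\varepsilon$-solution of (10) has value at most $\gamma/2$ if the formula is satisfiable, and at least $3\gamma/4$ otherwise. It therefore decides satisfiability.

The instance has $n=\Theta(MN)$ variables and $O(n)$ nonzero coefficients, and it admits $L=O(\log n)$. It is constructed in time $NV^{O(1)}$. We may assume $\eta\le1$. An algorithm with running time $n^{d-\eta}L^{O(1)}$ would then decide satisfiability in time

$$N^{d-\eta}V^{O(1)}=2^{(1-\eta/d)V}V^{O(1)}$$

for every clause width. This contradicts randomized SETH. Lemma 3.2 preserves the dimension, the number of nonzero entries and $L$ up to constant factors, so the same conclusion holds for (1). ■

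## 6 Conclusion

With one norm, a single eigenvalue out of $2(n+1)$ determines the cubic regularization step [13]. With $k$ norms there are up to $2^k\binom{n+k}{k}$ candidates. We have shown that, after a small random perturbation, they can be examined at an amortized cost of $n^{3.38}L^{O(1)}$ each for fixed $k$. This lowers the exponent for global $\varepsilon$-solutions of (1) and (2) from $2k+O(1)$ to $k+O(1)$. Under randomized SETH, the coefficient of $k$ cannot be lowered further, whether by a better eigenvalue formulation or by any other method.

The exact exponent between $k-1$ and $k+3.38$ remains open, as does a deterministic algorithm with the same bound. The results concern worst-case complexity, and the algorithm has not been tested numerically.
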